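# A Cancellation Proof of the Theorem of Hansen and Scarf on Primitive Sets

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a short, self-contained proof of the theorem on which Fisher and Shapiro base their simplicial approximation algorithm for discrete dual problems ([6; Theorem 6.1]). The result is due to Scarf [13] and Hansen and Scarf [8], and is now usually called Scarf's lemma.

Let $N=\{0,\dots,K\}$ and $I=\{0,\dots,m\}$, where $K\ge m$. We are given vectors $u^k\in R^{m+1}$, $k\in N$, such that for every $i\in I$

$$
\begin{aligned}
u_i^i&\le u_i^k &&\text{for all } k\in N,\\
u_i^k&\le u_i^j &&\text{for all } k>m \text{ and } j\in I,\ j\ne i .
\end{aligned}
\tag{1.1}
$$

This includes the points used in [6]. There the $u^k$, $k>m$, are non-negative with coordinate sum $U$, while for $j\in I$ the vector $u^j$ has a zero in position $j$ and $M_j>U$ elsewhere. The further assumption in [6] that coordinates are not tied will not be needed.

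The *corner* of a non-empty set $J\subseteq N$ is the vector $c(J)$ with components

$$c_i(J)=\min_{j\in J}u_i^j,\qquad i\in I .$$

An index $k\in N$ *dominates* $J$ if $u_i^k>c_i(J)$ for all $i\in I$. A set of $m+1$ indices which no index dominates is *primitive*. (The weak inequality appearing in the definition in [6] must be read as strict, since the members of $J$ always satisfy it.)

We are also given an $(m+1)\times(K+1)$ matrix $A$ whose columns $0,\dots,m$ form the identity, and a vector $b\ge0$, such that the solution set of

$$Ay=b,\qquad y\ge 0 \tag{1.2}$$

is bounded. A set $B$ of $m+1$ indices is a *feasible basis* if the corresponding submatrix $A_B$ is nonsingular and $A_B^{-1}b\ge0$. The theorem asserts that some feasible basis is primitive.

The classical proof establishes a unique replacement rule for primitive sets (Scarf [14], quoted as Lemma 6.1 in [6]) and then follows a path that alternates replacements with simplex pivots. Other proofs import a result of fixed point type such as Sperner's lemma (Király and Pap [10]). We use neither approach. We suppose that every feasible basis is dominated and obtain a contradiction by cancelling one set from a smallest counterexample.

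The paper is arranged as follows. Section 2 verifies two elementary facts, one about the $u^k$ and one about (1.2). Section 3 contains the cancellation argument and the proof of the theorem. Section 4 compares the proof with earlier ones and identifies the ideas borrowed from them.

## 2. Properties of Dominated Sets and Feasible Bases

We write $J+k$ for $J\cup\{k\}$ and $J-k$ for $J\setminus\{k\}$. Enlarging a set can only lower its corner. An index $k$ which dominates $J$ attains none of the minima defining $c(J)$, so $J-k$ is non-empty and

$$c(J+k)=c(J-k)=c(J). \tag{2.1}$$

Condition (1.1) is used only in the following lemma.

**Lemma 2.1.** No non-empty proper subset $J$ of $I$ is dominated.

*Proof:* Take $i\in I\setminus J$. By (1.1), $u_k^k\le c_k(J)$ if $k\in I$, and $u_i^k\le c_i(J)$ if $k>m$. ∎

Call a family of $(m+1)$-element subsets of $N$ *even* if every $(m+2)$-element subset of $N$ contains an even number of its members. The symmetric difference of two even families is even. The next lemma is the ordinary simplex pivot, stated in this language.

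**Lemma 2.2.** Suppose that $Ad=0$, $d\ge0$ implies $d=0$, and that $b$ is not a linear combination of $m$ or fewer columns of $A$. Then the feasible bases form an even family.

*Proof:* Consider an $(m+2)$-element set which contains a feasible basis $B$, and write it as $B+k$. The solutions of $Ay=b$ supported on $B+k$ form a line $\bar y+\theta d$, where $\bar y$ is the basic solution for $B$, $Ad=0$ and $d_k=1$. By hypothesis, $\bar y_j>0$ for all $j\in B$ and $d$ has a negative component. The non-negative part of the line is therefore given by $0\le\theta\le\theta^*$, with $0<\theta^*<\infty$.

A feasible basis in $B+k$ other than $B$ requires some component in $B$ to vanish, and in this range that happens only at $\theta^*$. At $\theta^*$ exactly one component vanishes and the remaining $m+1$ columns are independent, since otherwise $m$ columns would represent $b$. Thus $B+k$ contains exactly two feasible bases. ∎

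## 3. Cancellation Argument for Primitive Sets

The matrix $A$ plays no part in our main lemma.

**Lemma 3.1.** Assume (1.1). Every even family which has $I$ as a member has a primitive member.

*Proof:* For a dominated set $J$, let $k(J)$ be the least index dominating it. This index depends only on $c(J)$. List all dominated $(m+1)$-element sets in lexicographically increasing order of their corners. Among sets with the same corner, put those with $k(J)\in J$ after the others, and break remaining ties arbitrarily.

A counterexample is an even family of dominated sets with $I$ as a member. If there is one, choose a counterexample $\mathcal F$ whose last member $B$ is as early in the list as possible, and let $k=k(B)$. We show that both possible cases are contradictory.

*Case one: $k\notin B$.* Since $\mathcal F$ is even, $B+k$ contains a second member $B'$ of $\mathcal F$. Then $k\in B'$, and $c(B')\ge c(B+k)=c(B)$ by (2.1). Whether or not the two corners are equal, $B'$ comes after $B$. This contradicts the choice of $B$.

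*Case two: $k\in B$.* Let $R=B-k$ and

$$\mathcal G=\{R+j \mid j\in N\setminus R\}.$$

This family is even, because an $(m+2)$-element set contains two of its members if it contains $R$, and none otherwise. By (2.1), $c(R+j)\le c(R)=c(B)$, so $k$ dominates $R$ and every member of $\mathcal G$. One member is $B$. The others omit $k$ and therefore come before $B$. Finally $I\notin\mathcal G$, since by lemma 2.1 the dominated set $R$ is not a subset of $I$.

The symmetric difference $\mathcal F\,\triangle\,\mathcal G$ is thus a counterexample whose members all come before $B$. This contradicts the choice of $\mathcal F$. ∎

**Theorem 3.1** (Scarf [13], Hansen and Scarf [8; p. 3]). Let $u^0,\dots,u^K$ satisfy (1.1), let columns $0,\dots,m$ of $A$ form the identity, let $b\ge0$, and suppose the solution set of (1.2) is bounded. Then some primitive set is a feasible basis for (1.2).

*Proof:* The solution set is non-empty and bounded, so $Ad=0$, $d\ge0$ implies $d=0$. Choose positive vectors $b^r\to b$ outside the finitely many proper subspaces spanned by $m$ or fewer columns of $A$. The feasible bases for $b^r$ include $I$, and they form an even family by lemma 2.2. By lemma 3.1, one of them is primitive. Some primitive set $B$ arises in this way for infinitely many $r$, and passing to the limit in $A_B^{-1}b^r\ge0$ gives $A_B^{-1}b\ge0$. ∎

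## 4. Comparison with Earlier Methods

Scarf's proof has four parts:

1. the simplex pivot;
2. the resolution of degeneracy in $b$;
3. the replacement rule for primitive sets;
4. the argument that the alternating path cannot cycle or stop prematurely.

We have kept the first two. The last two are replaced by lemmas 2.1 and 3.1.

The replacement rule is the most delicate part of the classical proof. Ties must first be broken. One then shows that deleting a point from a primitive set leaves exactly one point attaining two minima, constructs the replacement, proves that no other point will serve, and treats an exceptional boundary case. A careful account is given by Ivanov [9; Lemmas 2.1–2.5 and Theorem 2.6]. The same incidence structure underlies the parity and pivoting treatments of Aharoni and Fleiner [1] and Edmonds, Gaubert and Gurvich [5], and the recent formalization of the coloring version by Lyu and Li [11]. Our proof establishes no property of primitive sets other than the one in the conclusion. It works entirely with dominated sets, for which identity (2.1) suffices.

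The derivation of Király and Pap [10] rests on Sperner's lemma, and Bludov's recent derivation [4] of Scarf's core theorem rests on topological covering theorems. A complete proof along either line must also prove the result it imports. Sections 2 and 3 import only elementary linear algebra.

The ingredients of lemma 3.1 have earlier sources. Even families are cocycles modulo 2 and $\mathcal G$ is a coboundary; Ivanov [9] treats Scarf's theorems by chains and cochains modulo 2, though by way of the replacement rule. Identity (2.1) is familiar in the theory of monomial ideals, where least common multiples take the place of corners (Bayer, Peeva and Sturmfels [3]). The closest argument we know is that of Olteanu and Welker [12; Lemmas 1.10, 1.11 and Theorem 1.12]. They use the same observation, together with the Quillen fiber lemma and the crosscut theorem, to show that the analogous complex of undominated sets is contractible. Pairing $J-k(J)$ with $J+k(J)$ is a matching in the sense of discrete Morse theory (Forman [7], Batzies and Welker [2]), and cancelling the last member of a family is the usual elimination of a leading term. What we have not found elsewhere is the application of this cancellation to the family of feasible bases, which gives the theorem directly.

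Although stated by contradiction, the argument yields a finite procedure when $b$ satisfies the hypothesis of lemma 2.2. If $I$ is not already primitive, start with the family of feasible bases and apply the operation of case two to its last dominated member for as long as possible. That member moves earlier at every step and $I$ is never removed, so case one is eventually reached. The set $B'$ found there cannot be dominated, and so it is primitive. It is also a feasible basis, because only dominated sets have been added to or removed from the family.

This procedure may handle exponentially large families, whereas Scarf's algorithm stores one basis and one primitive set. The simplification claimed here is therefore in the proof of the theorem. For computation on the dual problems of [6], the pivoting algorithm remains the appropriate method.
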